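# Admissibility of Maximum Likelihood for Autoregressive Models with External Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**—For finite impulse response models with three or more parameters, a shrinkage estimator outperforms the maximum likelihood (ML) estimator at every system. We show that this rule fails when past outputs are among the regressors. We study autoregressions of order $p$ with $m$ deterministic external regressors, zero initial conditions, white Gaussian noise of known variance and unrestricted coefficients. The main results hold at every sample size above an explicit bound. If $m\le1$, or if $m=2$ and a rank condition holds, the ML estimator is admissible for every $p$, under both the parameter mean squared error (MSE) and the in-sample prediction MSE. In this case no choice of kernel or hyper-parameter estimator makes regularization uniformly safe. If $m\ge3$, we construct an estimator whose prediction MSE is strictly smaller than that of the ML estimator at every system. Thus, for the prediction MSE and subject to the rank condition at $m=2$, Stein's threshold counts only the external regressors.

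**Index Terms**—Admissibility, ARX models, empirical Bayes estimators, excess mean squared error, Stein's phenomenon.

## I. Introduction

An estimator is admissible if no other estimator is at least as accurate at every parameter and more accurate at some. For Gaussian linear regression with deterministic regressors and quadratic loss, the maximum likelihood (ML) estimator is admissible exactly when there are at most two parameters [1], [2]. This result is a standard motivation for empirical Bayes (EB) and kernel-based methods in system identification [3], [4].

For finite impulse response (FIR) models, Ju, Wahlberg and Hjalmarsson [5] introduced the excess mean squared error (XMSE), a second-order comparison of the EB and ML estimators. They used it to find systems for which regularization is harmful. It has since guided the design of estimators without hyper-parameters [6] and of mixtures of EB and ML estimators [7]. For FIR models of order at least three, a uniform improvement over ML is known to exist, so a harmful estimator can be blamed on its design.

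A remark in [5] points out that autoregressive models with external input (ARX) are different, since the Gram matrix becomes part of the sufficient statistic. Its distribution then depends on the unknown system. This raises a question that precedes any choice of kernel: does a uniform improvement over ML exist at all?

Exact improvements are known for random regressors that are independent of the noise [8]–[10]. For dynamic models, there are local asymptotic improvements by shrinkage [11] and asymptotic improvements over the Jeffreys prior [12]. Least squares has also been shown to be consistent for general autoregressions [13], and its finite-sample error rates have been studied in [14], [15]. None of these results decides admissibility. To our knowledge, it has not been settled for autoregressions of general order.

We consider scalar autoregressions of order $p$ with $m$ deterministic external regressors, zero initial conditions, Gaussian noise of known variance and unrestricted coefficients. For sample sizes $N$ above explicit bounds, we prove the following.

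1. If $m\le1$, or if $m=2$ and a rank condition holds, the ML estimator is admissible under the parameter MSE and the prediction MSE, however large $p$ is.
2. For $m=0$, an estimator that is no worse than ML up to a fixed pole radius $\bar\rho>1$ can gain only an exponentially small amount on average over the stable systems.
3. If $m\ge3$, an explicit shrinkage estimator has smaller prediction MSE than ML at every system. For the parameter MSE, we prove inadmissibility when $m\ge5$ and the external regressors vanish during the first $p+1$ samples.

The admissibility proof uses Blyth's method [16] in the form of Brown and Hwang [17]; see [18], [19] for its connection with recurrence. The new step is a bound, valid for all pole configurations, on how accurately the data locate the largest poles. That explosive poles are estimated very fast is classical [20]. Our shrinkage function resembles those of Berger [21], and the difficulty is to make it work without knowing the dynamics.

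Section II sets up the problem. Sections III and IV give the admissibility and inadmissibility results, and Section V lists what remains open. All proofs are in Appendix A.

**Notation.** The Euclidean and $\ell_1$ norms are $\|\cdot\|_2$ and $\|\cdot\|_1$, and $\|\cdot\|$ is the spectral norm. Expectation and probability under the parameter $\theta$ are $\mathbb E$ and $\mathbb P$. The matrix $J$ shifts a vector down by one position and inserts a zero.

## II. Estimation of ARX Parameters

### A. Model and estimators

Let $p\ge1$ and $m\ge0$. The model is

$$
y(t)=\sum_{k=1}^p a_ky(t-k)+x(t)^\top b+e(t),\qquad t=1,\dots,N. \tag{1}
$$

The single-input ARX model has $x(t)=[u(t-1),\dots,u(t-m)]^\top$, and $m=0$ gives a pure autoregression. Stacking the samples in $Y$, $X$ and $E$ gives

$$
Y=\Phi\theta+E,\qquad \Phi=[JY,\dots,J^pY,X],\qquad \theta=(a,b).
$$

**Assumption 1.**

1. The parameter $\theta$ ranges over $\mathbb R^{p+m}$, and $y(t)=0$ for $t\le0$.
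2. The vectors $x(t)$ are known and deterministic. There is a smallest $\tau$ such that $x(1),\dots,x(\tau)$ span $\mathbb R^m$, with $\tau=0$ if $m=0$. Moreover, $N>p+\tau$.
3. The noise satisfies $E\sim\mathcal N(0,\sigma^2I_N)$ with known $\sigma^2>0$.

This assumption is in force throughout. Dividing $y$ and $x$ by $\sigma$, we take $\sigma=1$. The poles $\lambda_i$ and the pole radius $\rho$ are defined by

$$
A(z)=1-\sum_{k=1}^pa_kz^k=\prod_{i=1}^p(1-\lambda_iz),\qquad \rho=\rho(a)=\max_i|\lambda_i|.
$$

The determinant of $\Phi^\top\Phi$ is a polynomial in $Y$, and it is nonzero when $Y$ is a unit pulse at time $\tau+1$. Hence, almost surely, we can define

$$
V=(\Phi^\top\Phi)^{-1},\qquad \hat\theta^{\rm ML}=V\Phi^\top Y.
$$

Given a kernel matrix $P(\eta)\succ0$ and a hyper-parameter estimator $\hat\eta$, the regularized estimator is

$$
\hat\theta^{\rm R}(\hat\eta)=[\Phi^\top\Phi+P(\hat\eta)^{-1}]^{-1}\Phi^\top Y. \tag{2}
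$$

More generally, an estimator is any Borel function of $Y$. We use two criteria,

$$
{\rm MSE}(\hat\theta)=\mathbb E\|\hat\theta-\theta\|_2^2,\qquad
{\rm MSE}_y(\hat\theta)=\mathbb E\|\Phi(\hat\theta-\theta)\|_2^2. \tag{3}
$$

The second measures the error of the fitted one-step predictor along the observed record. Up to an additive constant, it is the output prediction criterion of [5], now with random $\Phi$.

For either criterion, let $\Delta(\theta)$ be its value for $\hat\theta^{\rm ML}$ minus its value for $\hat\theta$. Thus $\Delta>0$ means that $\hat\theta$ is better. For the first criterion, the XMSE of [5] is the limit of $-N^2\Delta(\theta)$ as $N\to\infty$.

### B. Motivating example

For the shortest possible record, an autoregression behaves as the FIR theory suggests.

**Example 1.** Let $m=0$, $p\ge3$ and $N=p+1$. Then some estimator has strictly smaller ${\rm MSE}_y$ than $\hat\theta^{\rm ML}$ at every $\theta$.

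Since ML is asymptotically normal at every stable system, one might expect such an improvement to persist for longer records. The next section shows that it disappears at a finite sample size.

## III. Admissibility with at Most Two External Regressors

We need the following excitation condition.

**Assumption 2.** The matrix $[X,JX,\dots,J^pX]$ has rank $(p+1)m$.

It is vacuous for $m=0$. It is automatic for $m=1$, because the first nonzero entries of the columns lie in different rows. For $m=2$ and $N\ge2p+2$, it holds for Lebesgue-almost every $X$. It fails when the second column of $X$ is the first one delayed by a sample.

**Theorem 1.** *Let Assumptions 1–2 hold, with $m\le2$ and*

$$
N>80p^4+2p^2\tau. \tag{4}
$$

*For either criterion in (3), the ML estimator has finite risk, and every estimator with $\Delta(\theta)\ge0$ for all $\theta\in\mathbb R^{p+m}$ equals $\hat\theta^{\rm ML}$ almost surely. In particular, $\hat\theta^{\rm ML}$ is admissible.*

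The bound (4) has not been optimized. Example 1 shows that some condition on $N$ is necessary.

The estimator (2) agrees with ML only on the null event $\Phi^\top Y=0$. We therefore obtain the following.

**Corollary 1.1.** *Under the conditions of Theorem 1, for every kernel, every hyper-parameter estimator and either criterion, there is a system at which $\hat\theta^{\rm R}(\hat\eta)$ is strictly worse than $\hat\theta^{\rm ML}$. The same holds for every EB or generalized Bayes estimator that is not almost surely equal to $\hat\theta^{\rm ML}$.*

**Remark 1.** Here is an informal explanation. The ML estimator is the Bayes estimator for a constant weighting function, and it is admissible if this weighting can be truncated at arbitrarily small cost. For FIR models, the accuracy of estimation is the same everywhere, and truncation is too costly from dimension three onwards. For an autoregression, we truncate at pole radius $R$. The volume involved is of order $R^{p(p+1)/2}$, while the uncertainty in the pole radius is a negative power of $R$ with exponent proportional to $N$. For long records the second effect prevails.

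**Remark 2.** Theorem 1 also holds for unknown $\sigma^2$, since an estimator that does not use $\sigma^2$ remains available when it is known.

Unstable systems cannot be removed from Theorem 1. If the system is known to be stable, projecting onto the closed convex hull of the stability region improves ML. However, a slight enlargement of that region already rules out any appreciable gain.

**Theorem 2.** *Let Assumption 1 hold, with $m=0$ and $N>80p^4$, and let $1<\bar\rho\le2$. For either criterion, suppose that $\Delta(a)\ge0$ whenever $\rho(a)\le\bar\rho$. Then*

$$
\int_{\rho(a)<1}\Delta(a)\,da\le C_pN^{C_p}\,\bar\rho^{-N/(4p^2)}, \tag{5}
$$

*where $C_p$ depends only on $p$.*

After multiplication by $N^2$, the bound (5) is summable in $N$. Monotone convergence then gives the following.

**Corollary 2.1.** *Let $m=0$ and fix $\bar\rho>1$. Suppose that, for all large $N$, an estimator has MSE no larger than that of ML at every system with $\rho\le\bar\rho$. Then its XMSE exists and is zero at almost every stable system.*

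## IV. Improvement with Three or More External Regressors

Let $m\ge3$. Let $t_j$ be the first time at which $x(1),\dots,x(t_j)$ span a space of dimension $j$, so that $t_m=\tau$. Let $U$ be the invertible matrix with rows $x(t_j)^\top$, and set

$$
\zeta_j=y(t_j),\qquad w_j=(j+1)\tau,\qquad \kappa=2w_m,\qquad N_0=(2p+3)(\kappa+2). \tag{6}
$$

The vector $\zeta$ is a noisy observation of $Ub$, multiplied by an unknown unit triangular matrix. The increasing exponents $w_j$ will make this distortion harmless, provided that the shrinkage operates on a scale at least as large as $\rho$.

We estimate that scale as follows. Fix $R\ge2$. Let $\hat\nu$ be the smallest number

$$
\nu\ge\max\{R,|\zeta_1|^{1/w_1},\dots,|\zeta_m|^{1/w_m}\}
$$

for which some $a'\in\mathbb R^p$ satisfies

$$
\rho(a')\le\nu,\qquad \sum_{t=1}^{N_0}\Big|y(t)-\sum_{k=1}^pa_k'y(t-k)\Big|\le\nu^\kappa. \tag{7}
$$

Large values of $\nu$ are feasible with $a'=0$. Since the sets $\{a':\rho(a')\le\nu\}$ are compact, the minimum is attained and is lower semicontinuous in $Y$. Define

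$$
\hat a=\hat a^{\rm ML},\qquad
\hat b=\hat b^{\rm ML}-\frac{c_0}{\|X\|^2}\,U^{-1}\phi,\qquad
\phi_j=\frac{w_j\zeta_j}{\hat\nu^{\kappa}}. \tag{8}
$$

**Theorem 3.** *Let Assumption 1 hold with $m\ge3$. There are $R,c_0,c_1>0$, depending only on $p$ and $x(1),\dots,x(N_0)$, such that the estimator (8) satisfies*

$$
{\rm MSE}_y(\hat\theta^{\rm ML})-{\rm MSE}_y(\hat\theta)\ge\frac{c_1}{\|X\|^2(1+\|\theta\|_2)^\kappa} \tag{9}
$$

*for every $N\ge N_0$ and every $\theta\in\mathbb R^{p+m}$.*

Assumption 2 is not needed here. Together with Theorem 1, this identifies the threshold.

**Corollary 3.1.** *Let Assumption 1 hold. If $m\le2$, assume (4) and Assumption 2. If $m\ge3$, assume $N\ge N_0$. Then $\hat\theta^{\rm ML}$ is admissible under ${\rm MSE}_y$ if and only if $m\le2$.*

**Remark 3.** If $\|X\|^2=O(N)$, the gain in ${\rm MSE}_y/N$ is at least of order $N^{-2}$ at every system, which is the XMSE scale. The constants in (9) are very small, so (8) is meant to establish existence and is not proposed for practical use.

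For the parameter MSE we have a partial converse to Theorem 1.

**Theorem 4.** *Let Assumption 1 hold with $m\ge5$, and suppose that $x(t)=0$ for $t\le p+1$. Then $\hat\theta^{\rm ML}$ is inadmissible under ${\rm MSE}$.*

## V. Conclusion

For Gaussian autoregressions with unrestricted coefficients and sufficiently long records, the total number of parameters does not determine whether ML can be uniformly improved. ML is admissible at every autoregressive order if there is at most one external regressor, or two that satisfy a rank condition. With three or more, it is inadmissible under the prediction MSE. In the admissible case, the existence of systems at which regularization is harmful, observed for FIR models in [5], cannot be avoided by a better kernel or tuning rule.

Three questions remain open:

- the case $m=2$ without Assumption 2, which includes the single-input ARX model with exactly two input coefficients;
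- the parameter MSE for $m\in\{3,4\}$, and for $m\ge5$ without the initial zeros of Theorem 4;
- the smallest sample size at which admissibility begins.

## Appendix A

We identify $v\in\mathbb C^N$ with the polynomial $v(z)=\sum_tv_tz^{t-1}$. Products are taken modulo $z^N$ unless stated otherwise. Thus $J$ is multiplication by $z$, and $\|vv'\|_q\le\|v\|_1\|v'\|_q$ for $q=1,2$. The model becomes

$$
AY=f,\qquad f:=Xb+E.
$$

Put $\bar a=\|A\|_1$ and $r=1+\|b\|_2$. We have $\rho\le\bar a\le(1+\rho)^p$. The coefficient of $z^k$ in $1/A$ has modulus at most $(k+1)^p\rho^k$.

The positive constants $C,c$ may change from line to line, and never depend on $\theta$ or $R$.

### A.1. Lemmas for Theorems 1 and 2

The conditions of Theorem 1 hold in this subsection. Set

$$
K=\lfloor(N-1)/p\rfloor\ge80p^3+2p\tau.
$$

Constants may depend on $p$, $N$ and $X$. When $m=0$, every constant $C$ below is at most $C_pN^{C_p}$.

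The first lemma bounds the ellipsoid $\|\Phi\delta\|_2\le1$. Covering arguments for inverse moments of Gram matrices appear in [22]; here we need uniformity in $b$.

**Lemma A.1.** *For each $\theta$ there is a random variable $Z\ge1+\|E\|_1$ with $\mathbb EZ^9\le C$ such that, for all $\delta=(\delta_a,\delta_b)$,*

$$
\|\Phi\delta\|_2\le1\quad\Longrightarrow\quad r\|\delta_a\|_2+\|\delta_b\|_2\le\bar a^2Z. \tag{A.1}
$$

*Proof.* Let $\alpha(z)=\sum_{k=1}^p\delta_{a,k}z^k$. Then $\Phi\delta=\alpha Y+X\delta_b$. Multiplication by $A$ gives

$$
\|\alpha f+AX\delta_b\|_2\le\bar a. \tag{A.2}
$$

If $\|\alpha\|_2=1$, the entries of $\alpha E$ at times $p+1,2p+1,\dots,Kp+1$ are independent standard Gaussians, since they involve disjoint noise blocks.

Put $k_0=3p+20\le K-m$. Choose a $k_0$-dimensional space of vectors that are supported at these times and orthogonal to the columns of $AX$. Let $\Pi$ be the orthogonal projector onto it. For each fixed unit $\alpha$, the vector $\Pi(\alpha f)$ is a shifted standard Gaussian in this space. Hence $\mathbb P(\|\Pi(\alpha f)\|_2\le v)\le v^{k_0}$ for all $v>0$.

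Let $\mu=\min_{\|\alpha\|_2=1}\|\Pi(\alpha f)\|_2$ and $0<\epsilon\le1$. Suppose that $\mu\le\epsilon$ and $\|E\|_1\le\epsilon^{-1/2}$. Then a minimizer satisfies $\|\Pi(\alpha Xb)\|_2\le2\epsilon^{-1/2}$.

The pairs $(\alpha,\Pi(\alpha Xb))$ with unit $\alpha$ satisfying this last inequality form a deterministic set. It lies in a $p$-dimensional ball of radius $3\epsilon^{-1/2}$, so it contains an $\epsilon$-net of at most $(7\epsilon^{-3/2})^p$ points. The net point $\alpha'$ nearest to the minimizer has $\|\Pi(\alpha'f)\|_2\le3\epsilon^{1/2}$. A union bound and Markov's inequality give

$$
\mathbb P(\mu\le\epsilon)\le7^p3^{k_0}\epsilon^{10}+\mathbb E\|E\|_1^{20}\,\epsilon^{10}\le C\epsilon^{10}.
$$

Applying $\Pi$ in (A.2) yields $\|\delta_a\|_2\le\bar a/\mu$. Using (A.2) again,

$$
\Big\|X\delta_b+\sum_{k=1}^pJ^kX(\delta_{a,k}b-a_k\delta_b)\Big\|_2\le\bar a\,(1+\|E\|_1/\mu).
$$

By Assumption 2, the norms of $\delta_b$ and of each $\delta_{a,k}b-a_k\delta_b$ are at most $C$ times the right side. Thus (A.1) holds with $Z=C(1+\|E\|_1)(1+1/\mu)$. Hölder's inequality gives $\mathbb EZ^9\le C$. ∎

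It follows that $\|V\|\le\bar a^4Z^2$. Since $\|\Phi(\hat\theta^{\rm ML}-\theta)\|_2\le\|E\|_2$, both risks of ML are at most $C\bar a^4$.

For a compactly supported Lipschitz function $\chi(\theta)$, define

$$
\mathcal E(\chi)=\int\mathbb E\big[(1+\|V\|)\,\nabla\chi^\top V\nabla\chi\big]\,d\theta.
$$

The next lemma adapts the argument of [17] to a random Gram matrix.

**Lemma A.2.** *Let $W=I$ or $W=\Phi^\top\Phi$, according to the criterion. Write $\hat\theta=\hat\theta^{\rm ML}-g$ and $D(\theta)=\mathbb E[g^\top Wg]$. If $\Delta\ge0$ on the support of $\chi$, then*

$$
\int\chi^2\Delta\,d\theta\le4\mathcal E(\chi),\qquad \int\chi^2D\,d\theta\le16\mathcal E(\chi).
$$

*Proof.* On the support of $\chi$, $D$ is at most four times the risk of ML, and is therefore bounded. This justifies Fubini's theorem below. Expanding the loss gives

$$
\Delta+D=2\,\mathbb E[g^\top W(\hat\theta^{\rm ML}-\theta)].
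$$

The density of $Y$ is $p_\theta(Y)=(2\pi)^{-N/2}\exp(-\|Y-\Phi\theta\|_2^2/2)$. It satisfies $(\hat\theta^{\rm ML}-\theta)p_\theta=V\nabla_\theta p_\theta$. Integrating by parts in $\theta$ for fixed $Y$, and then applying the Cauchy–Schwarz inequality, we get

$$
\int\chi^2(\Delta+D)\,d\theta=-4\int\chi\,\mathbb E[g^\top WV\nabla\chi]\,d\theta
\le4\Big(\mathcal E(\chi)\int\chi^2D\,d\theta\Big)^{1/2}.
$$

Here we used $VWV\preceq(1+\|V\|)V$. Both assertions follow. ∎

We next construct a substitute for $\log\rho$ whose gradient can be controlled at repeated poles. Let $s_k=\sum_i\lambda_i^k$, which is a real polynomial in $a$, and put

$$
S(a)=\max_{1\le j\le p}|s_{jK}|^{1/j},\qquad \ell=\log S.
$$

As a function of $(\lambda_1^K,\dots,\lambda_p^K)$, $S$ is continuous and homogeneous of degree one. By Newton's identities, it vanishes only at zero. Hence, for some $c_p>0$ depending only on $p$,

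$$
c_p\rho^K\le S\le p\rho^K. \tag{A.3}
$$

The function $\ell$ is locally Lipschitz for $a\ne0$. We regard it as a function of $\theta$.

**Lemma A.3.** *Let $\Gamma(\theta)=\mathbb E[(1+\|V\|)\nabla\ell^\top V\nabla\ell]$. For almost every $a$ with $\rho\ge1$ and every $d\ge1$,*

$$
\int_{d\le r\le2d}\Gamma(a,b)\,db\le C\rho^{\,8p+\tau/2-K/(4p)}. \tag{A.4}
$$

*For $m=0$, the left side is read as $\Gamma(a)$.*

*Proof.* Take $\delta$ with $\|\Phi\delta\|_2\le1$, define $\alpha$ as before, and write $\gamma=\alpha/A=\sum_k\gamma_kz^k$.

*Step 1: a first bound.* Differentiating $-\log A=\sum_ks_kz^k/k$ gives $\delta^\top\nabla s_k=k\gamma_k$ for $k<N$. Wherever $\ell$ is differentiable, its gradient is that of a maximizing branch $j$. By (A.3),

$$
|\delta^\top\nabla\ell|=K|\gamma_{jK}|/S^j\le C|\gamma_{jK}|\rho^{-jK}. \tag{A.5}
$$

Lemma A.1 and the bound on the coefficients of $1/A$ give

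$$
|\gamma_k|\le C\rho^k\bar a^2Z/r. \tag{A.6}
$$

*Step 2: cancelling the large poles.* If $m=0$, set $\Lambda=1$. Otherwise choose $\Lambda\ge1$ so that $X(z)=\sum_tx(t)^\top z^{t-1}$ satisfies $\|X(z)\|_2\ge c|z|^\tau$ for $|z|\le1/\Lambda$. This is possible because $x(t)\ne0$ for some $t\le\tau$.

Let $\mathcal I=\{i:|\lambda_i|\ge\Lambda\}$. For $i\in\mathcal I$, put $z_i=1/\lambda_i$, and define

$$
h_i(z)=1-\frac{f(z)}{f(z_i)},\qquad \Omega=1+\sum_{i\in\mathcal I}\frac r{|f(z_i)|}.
$$

The denominators are nonzero almost surely. Since $h_i(z_i)=0$, we can write $h_i=(1-\lambda_iz)q_i$ with the polynomial

$$
q_i(z)=\frac{z_i}{f(z_i)}\cdot\frac{f(z_i)-f(z)}{z_i-z}.
$$

Because $|z_i|\le1$, the last quotient has $\ell_1$ norm at most $N\|f\|_1$. Also $\|f\|_1\le CrZ$. Therefore $\|h_i\|_1+\|q_i\|_1\le CZ\Omega$.

Telescoping gives $1-\prod_{i\in\mathcal I}h_i=fv$, where

$$
v=\sum_{i\in\mathcal I}\frac1{f(z_i)}\prod_{l\in\mathcal I,\ l<i}h_l,\qquad \|v\|_1\le C(Z\Omega)^p/r.
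$$

Multiplying this identity by $\gamma$, and using $\gamma f=\alpha Y=\Phi\delta-X\delta_b$, we obtain

$$
\gamma=v\,(\Phi\delta-X\delta_b)+\alpha\prod_{i\in\mathcal I}q_i\prod_{i\notin\mathcal I}(1-\lambda_iz)^{-1}.
$$

Each factor in the last product has $\ell_1$ norm at most $N\Lambda^N$. By Lemma A.1,

$$
\|\gamma\|_1\le C(Z\Omega)^p\,\bar a^2Z/r. \tag{A.7}
$$

*Step 3: combining the bounds.* From (A.5)–(A.7) and $\min\{1,x\}\le x^{1/(8p)}$,

$$
|\delta^\top\nabla\ell|\le\frac{C\bar a^2Z}r\min\{1,\rho^{-K}(Z\Omega)^p\}
\le\frac{C\bar a^2Z}r\,\rho^{-K/(8p)}(Z\Omega)^{1/8}.
$$

The supremum of $|\delta^\top\nabla\ell|^2$ over $\|\Phi\delta\|_2\le1$ equals $\nabla\ell^\top V\nabla\ell$. Hence

$$
\Gamma\le\frac{C\bar a^8}{r^2}\rho^{-K/(4p)}\,\mathbb E[Z^{17/4}\Omega^{1/4}]
\le\frac C{r^2}\rho^{8p-K/(4p)}\,\mathbb E\,\Omega^{1/2}. \tag{A.8}
$$

The last step uses Cauchy–Schwarz, $\mathbb EZ^9\le C$ and $\Omega\ge1$.

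*Step 4: averaging.* A real random variable $\xi$ with density at most $L$ satisfies $\mathbb E|\xi|^{-1/2}\le3\sqrt L$.

If $m=0$, the real part of $f(z_i)$ is $e(1)$ plus an independent variable. Its density is at most one, so $\mathbb E\,\Omega^{1/2}\le C$.

If $m\ge1$, take $b$ uniform on the ball of radius $2d$ and condition on $E$. We have $f(z_i)=X(z_i)b+E(z_i)$ and $\|X(z_i)\|_2\ge c\rho^{-\tau}$. Thus the real or the imaginary part of $f(z_i)$ has density at most $C\rho^\tau/d$. Since $r\le3d$ on the ball, the average of $\mathbb E\,\Omega^{1/2}$ over it is at most $C\rho^{\tau/2}$. Integrating (A.8) gives (A.4) with the additional factor $d^{m-2}\le1$. ∎

### A.2. Proof of Theorem 1

Let $\psi(v)=\min\{1,\max\{0,1-v\}\}$. For large $R$, put $T=R^{10p^2}$ and

$$
\chi_R=\chi_1\chi_2,\qquad \chi_1=\psi(\ell-K\log R),\qquad \chi_2=\psi\big((\log r)/T\big).
$$

Then $\chi_R$ is Lipschitz and compactly supported, and it tends to one pointwise as $R\to\infty$.

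By (A.3), $\rho\le CR$ on the support of $\chi_1$. Since $|a_k|\le\binom pk\rho^k$, this support has volume at most $CR^{p^2}$. Moreover, $\rho\ge cR\ge1$ where $\nabla\chi_1\ne0$.

The set $\{r\le e^T\}$ is covered by at most $CT$ dyadic shells, and $K/(4p)\ge20p^2+\tau/2$. By Lemma A.3, the contribution of $\chi_2\nabla\chi_1$ to $\mathcal E(\chi_R)$ is at most

$$
CR^{p^2}R^{8p-20p^2}T\le CR^{-p^2}.
$$

For $m\ge1$, we have $\|\nabla\chi_2\|_2\le1/(Tr)$ and $\mathbb E[(1+\|V\|)\|V\|]\le C\bar a^8$. Since $m\le2$, the contribution of $\chi_1\nabla\chi_2$ is at most

$$
\frac{CR^{p^2+8p}}{T^2}\int_{r\le e^T}\frac{db}{r^2}\le\frac{CR^{9p^2}}T=CR^{-p^2}.
$$

The cross term is bounded by the sum of these two, so $\mathcal E(\chi_R)\to0$. Lemma A.2 and Fatou's lemma show that $D(\theta)=0$ for almost every $\theta$. As $p_\theta>0$, and $W\succ0$ almost surely, we conclude that $g=0$ almost surely. ∎

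### A.3. Proof of Theorem 2

Note that $K\ge N/p-1$. If $c_p\bar\rho^K<ep$, the factor $\bar\rho^{-N/(4p^2)}$ is bounded below by a constant depending on $p$. Then (5) follows from the bound on the risk of ML given after Lemma A.1.

Otherwise take $\chi=\psi(\ell-\log(c_p\bar\rho^K/e))$. By (A.3), $\chi=1$ on $\{\rho\le1\}$, and its support lies in $\{\rho\le\bar\rho\}$. Where its gradient is nonzero, $\rho^K\ge c_p\bar\rho^K/(ep)\ge1$. Lemma A.3 gives

$$
\mathcal E(\chi)\le C_pN^{C_p}\bar\rho^{-K/(4p)},
$$

and Lemma A.2 yields (5). ∎

### A.4. A lemma for Theorems 3 and 4

Put $\beta=Ub$ and $\tilde X=XU^{-1}$. Column $j$ of $\tilde X$ vanishes before time $t_j$ and equals one at that time. From $Y=(\tilde X\beta+E)/A$ we obtain

$$
\zeta=H\beta+\xi,\qquad |H_{ji}|\le C\rho_+^{\tau-1},\qquad |\xi_j|\le C\rho_+^{\tau-1}\|E\|_1. \tag{A.9}
$$

Here $\rho_+=\max\{1,\rho\}$, the matrix $H=H(a)$ is unit lower triangular, and $\xi$ consists of the entries of $E/A$ at the times $t_j$.

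For a bounded Lipschitz function $F$ with Jacobian $F'$, Gaussian integration by parts [23] gives

$$
\mathbb E[F(\zeta)^\top\tilde X^\top E]=\mathbb E\,{\rm Tr}[F'(\zeta)H]. \tag{A.10}
$$

**Lemma A.4.** *Let $w_1>\tau$, $w_{j+1}-w_j\ge\tau$ and $w_m\le\kappa\le\sum_jw_j-3$. For $\varrho\ge1$, define*

$$
\nu(\zeta)=\max\{\varrho,|\zeta_1|^{1/w_1},\dots,|\zeta_m|^{1/w_m}\},\qquad F_j(\zeta)=w_j\zeta_j\nu^{-\kappa}.
$$

*Then $\|F\|_2\le C\nu^{w_m-\kappa}$, and $F$ is Lipschitz, uniformly in $\varrho$. There is $R_0$, independent of $\varrho$ and $\theta$, such that*

$$
{\rm Tr}[F'(\zeta)H]\ge2\nu^{-\kappa}
$$

*for almost every $\zeta$ with $\nu(\zeta)\ge\max\{R_0,\rho\}$.*

*Proof.* We have $|\zeta_j|\le\nu^{w_j}$. Away from ties, $\partial_j\log\nu=1/(w_j\zeta_j)$ if coordinate $j$ attains the maximum, and this derivative is zero otherwise. The bounds on $F$ and its derivatives follow. They also give

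$$
\sum_i\partial_iF_i\ge\Big(\sum_iw_i-\kappa\Big)\nu^{-\kappa}\ge3\nu^{-\kappa},
$$

and, for $j>i$,

$$
|\partial_jF_i|\le\kappa\nu^{w_i-w_j-\kappa}\le\kappa\nu^{-\tau-\kappa}.
$$

If $\nu\ge\rho_+$, then (A.9) shows that ${\rm Tr}[F'H]\ge(3-C/\nu)\nu^{-\kappa}$. ∎

### A.5. Proof of Theorem 3

The exponents (6) satisfy the conditions of Lemma A.4, because $\sum_jw_j-\kappa\ge(m-2)\tau\ge3$. Until Step 4, we retain only the first $N_0$ samples, so constants do not depend on $N$. We take $R$ sufficiently large throughout.

Let $\nu$ and $F$ be as in Lemma A.4, with the unknown value $\varrho=\max\{R,\rho\}$. Define

$$
\nu_0=\max\{R,\rho,|\beta_1|^{1/w_1},\dots,|\beta_m|^{1/w_m}\},\qquad B=2\kappa+2.
$$

*Step 1: known pole radius.* The event $\mathcal G_1=\{\|E\|_1\le\nu_0\}$ fails with probability at most $C\nu_0^{-B}$. On $\mathcal G_1$, (A.9) gives $|\zeta_j-\beta_j|\le C\nu_0^{w_j-1}$. Therefore, on this event,

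$$
\nu_0/2\le\nu\le2\nu_0,\qquad \|f\|_1\le C\nu_0^{w_m}\le\nu^\kappa. \tag{A.11}
$$

Using Lemma A.4, (A.10) and $\kappa=2w_m$, we get

$$
\mathbb E[F^\top\tilde X^\top E]\ge c\nu_0^{-\kappa},\qquad
\mathbb E\|F\|_2^2\le C\,\mathbb E\nu^{-\kappa}\le C\nu_0^{-\kappa}. \tag{A.12}
$$

*Step 2: accuracy of $\hat\nu$.* If $\rho\ge R$, fix a pole $\lambda$ of modulus $\rho$ and let

$$
\mathcal G_2=\{|f(1/\lambda)|\ge\nu_0^{-B}\}.
$$

This event fails with probability at most $\nu_0^{-B}$, since the real part of $f(1/\lambda)$ is $e(1)$ plus an independent variable. If $\rho<R$, let $\mathcal G_2$ be the sure event.

Work on $\mathcal G_1\cap\mathcal G_2$. By (A.11), $\nu$ is feasible in (7) with $a'=a$, so $\hat\nu\le\nu$. If $\nu>\rho$, then $\nu$ equals the lower limit in the definition of $\hat\nu$, and hence $\hat\nu=\nu$.

Suppose instead that $\nu=\rho$. Let $a'$ be feasible at $\hat\nu$, let $A'$ be its polynomial, and put $f'=A'Y$ modulo $z^{N_0}$. The untruncated polynomial $A'f-Af'$ is divisible by $z^{N_0}$ and has $\ell_1$ norm at most $C\rho^{p+\kappa}$. Evaluate it at the zero $1/\lambda$ of $A$. Since the poles of $A'$ have modulus at most $\hat\nu$,

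$$
(1-\hat\nu/\rho)^p\,\nu_0^{-B}\le|A'(1/\lambda)f(1/\lambda)|\le C\rho^{p+\kappa-N_0}.
$$

Now $\rho\ge\nu_0/2$ and $N_0\ge p+\kappa+(p+1)B$. In both cases, therefore,

$$
0\le1-\hat\nu/\nu\le C\nu_0^{-B}.
$$

*Step 3: replacing $F$ by $\phi$.* Both vectors are bounded by a constant, and $\phi=(\nu/\hat\nu)^\kappa F$. Step 2 and the two probability bounds give

$$
\mathbb E\|\phi-F\|_2^2\le C\nu_0^{-B}.
$$

By Cauchy–Schwarz, the first expectation in (A.12) changes by at most $C\nu_0^{-\kappa-1}\le(C/R)\nu_0^{-\kappa}$ when $F$ is replaced by $\phi$. We can thus fix $R$ so that, for every $\theta$,

$$
\mathbb E[\phi^\top\tilde X^\top E]\ge c\nu_0^{-\kappa},\qquad \mathbb E\|\phi\|_2^2\le C\nu_0^{-\kappa}. \tag{A.13}
$$

*Step 4: the full record.* The noise after time $N_0$ is centered and independent of $\phi$, so (A.13) holds for every $N\ge N_0$.

The vector $\Phi(\hat\theta^{\rm ML}-\theta)$ is the projection of $E$ onto the range of $\Phi$, and this range contains $\tilde X\phi$. With $\epsilon=c_0/\|X\|^2$, it follows that

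$$
\Delta=2\epsilon\,\mathbb E[\phi^\top\tilde X^\top E]-\epsilon^2\,\mathbb E\|\tilde X\phi\|_2^2
\ge\epsilon\,(2c-Cc_0)\,\nu_0^{-\kappa}.
$$

Choose $c_0=c/C$. Since $\nu_0\le CR(1+\|\theta\|_2)$, this proves (9). ∎

### A.6. Proof of Theorem 4

If the MSE of ML is infinite everywhere, the zero estimator dominates it. It therefore suffices to construct an estimator that is strictly better wherever this MSE is finite. Constants may now depend on $N$.

Take $w_j=(j+10)\tau+2N$ and $\kappa=\sum_jw_j-3$. Since $m\ge5$, we have $\kappa\ge4w_m+2N$. Let $y_*=\sum_{t\le p+1}|y(t)|$, and use Lemma A.4 with the observable value $\varrho=\max\{R,y_*^{p+1}\}$. Define

$$
\mathcal A=\{|y(1)|\ge1\},\qquad
\hat\theta=\hat\theta^{\rm ML}-\epsilon\,\mathbf 1_{\mathcal A}\,\Phi^\top\tilde XF.
$$

The first $p+1$ rows of $\tilde X$ vanish, so (A.10) holds conditionally on $e(1),\dots,e(p+1)$. Together with the projection identity in Step 4 above, this gives

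$$
\Delta=\epsilon\,\mathbb E\big[\mathbf 1_{\mathcal A}\big(2\,{\rm Tr}[F'H]-\epsilon\|\Phi^\top\tilde XF\|_2^2\big)\big]. \tag{A.14}
$$

On $\mathcal A$, solving (1) for $t=2,\dots,p+1$ successively for $a_1,\dots,a_p$ yields

$$
\rho\le\bar a\le C(y_*+\|E\|_1)^p. \tag{A.15}
$$

Put $\Theta=R+\|\theta\|_2$. Solving the triangular system (A.9) bounds $\beta$ polynomially in $\nu+\|E\|_1$. Conversely, $Y$ is a polynomial in $(\theta,E)$. Hence there is a constant $L$ such that, on $\mathcal A$ and for $R\ge2$,

$$
\Theta\le(\nu+\|E\|_1)^L,\qquad \nu\le(\Theta+\|E\|_1)^L.
$$

Let $\mathcal G=\{\|E\|_1^{p+1}\le\Theta^{1/(2L)}\}$, and take $R$ large. On $\mathcal A\cap\mathcal G$ we have $\nu\ge\Theta^{1/(2L)}\ge\|E\|_1^{p+1}$. Then (A.15) gives $\rho\le\nu$, and induction in (A.9) gives $|\beta_j|\le2\nu^{w_j}$. Consequently $\|\Phi\|\le C\nu^{N+w_m}$, and

$$
\|\Phi^\top\tilde XF\|_2^2\le C\nu^{2N+4w_m-2\kappa}\le C\nu^{-\kappa}.
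$$

Choose $\epsilon>0$ small, independently of $R$. By Lemma A.4, the quantity inside the expectation in (A.14) is at least $\nu^{-\kappa}\ge(2\Theta)^{-L\kappa}$ on $\mathcal A\cap\mathcal G$. The probability of this event is bounded below, because $y(1)=e(1)$.

Outside $\mathcal G$, the same quantity is bounded in modulus by a polynomial in $\Theta+\|E\|_1$. By the Gaussian tail bound, its contribution is $O(\Theta^{-k})$ for every $k$. Since $\Theta\ge R$, a sufficiently large $R$ makes (A.14) positive for all $\theta$. ∎

### A.7. Proof of Example 1

Let $E'=(e(2),\dots,e(N))$. Almost surely, the range of $\Phi$ consists of all vectors with first entry zero. For any bounded statistic $\phi\in\mathbb R^p$, we can therefore define $\hat\theta$ by $\Phi\hat\theta=\Phi\hat\theta^{\rm ML}-\epsilon(0,\phi)$. Its gain is

$$
\Delta=2\epsilon\,\mathbb E[\phi^\top E']-\epsilon^2\,\mathbb E\|\phi\|_2^2.
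$$

Modulo $z^{p+1}$,

$$
\log(Y/y(1))=-\log A+\log(E/e(1)).
$$

Write the coefficients of $z,\dots,z^p$ in this identity as $\zeta=v+\xi$, where $v$ is deterministic. The Jacobian of $\xi$ with respect to $E'$ is $(I+Q)/e(1)$, where $Q$ represents multiplication by $e(1)/E-1$. For $R\ge1$ and $R\le e(1)\le2R$,

$$
\|\xi\|_2+\|Q\|\le C(1+\|E'\|_2)^p/R.
$$

Take $\phi=\mathbf 1_{\{R\le y(1)\le2R\}}h(\zeta)$, with $h(\zeta)=q(\zeta)\zeta$ and $q(\zeta)=(1+\|\zeta\|_2^2)^{-1}$. For $p\ge3$,

$$
{\rm Tr}\,h'\ge q,\qquad \|h'\|\le q,\qquad \|h\|_2^2\le q.
$$

Moreover, $q(\zeta)/q(v)$ and its reciprocal are at most $2(1+\|\xi\|_2^2)$. Conditionally on $e(1)\in[R,2R]$, Gaussian integration by parts now gives

$$
\mathbb E[h^\top E'\mid e(1)]\ge\frac{(c-C/R)\,q(v)}{e(1)},\qquad
\mathbb E[\|h\|_2^2\mid e(1)]\le Cq(v).
$$

Choosing first $R$ large and then $\epsilon$ small makes $\Delta>0$ for every $a$. ∎

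## References

[1] C. Stein, "Inadmissibility of the usual estimator for the mean of a multivariate normal distribution," *Proc. Third Berkeley Symp.*, vol. 1, 1956.

[2] W. James and C. Stein, "Estimation with quadratic loss," *Proc. Fourth Berkeley Symp.*, vol. 1, 1961.

[3] A. Chiuso, "Regularization and Bayesian learning in dynamical systems: Past, present and future," arXiv:1511.01543, 2015.

[4] G. Pillonetto, F. Dinuzzo, T. Chen, G. De Nicolao and L. Ljung, "Kernel methods in system identification, machine learning and function estimation: A survey," *Automatica*, vol. 50, 2014.

[5] Y. Ju, B. Wahlberg and H. Hjalmarsson, "Excess mean squared error of empirical Bayes estimators," arXiv:2503.11863, 2025.

[6] Y. Ju, B. Wahlberg and H. Hjalmarsson, "Bayes and biased estimators without hyper-parameter estimation: Comparable performance to the empirical-Bayes-based regularized estimator," arXiv:2503.11854, 2025.

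[7] M. Chen and J. Zheng, "XMSE-aware adaptive empirical Bayes estimation," arXiv:2606.26975, 2026.

[8] A. J. Baranchik, "Inadmissibility of maximum likelihood estimators in some multiple regression problems with three or more independent variables," *Ann. Statist.*, vol. 1, 1973.

[9] L. D. Brown, "An ancillarity paradox which appears in multiple linear regression," *Ann. Statist.*, vol. 18, 1990.

[10] J. Spiess, "Unbiased shrinkage estimation," arXiv:1708.06436, 2017.

[11] B. E. Hansen, "Efficient shrinkage in parametric models," *J. Econometrics*, vol. 190, 2016.

[12] F. Tanaka and F. Komaki, "A superharmonic prior for the autoregressive process of the second-order," *J. Time Series Anal.*, vol. 29, 2008.

[13] T. L. Lai and C. Z. Wei, "Asymptotic properties of general autoregressive models and strong consistency of least-squares estimates of their parameters," *J. Multivariate Anal.*, vol. 13, 1983.

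[14] T. Sarkar and A. Rakhlin, "Near optimal finite time identification of arbitrary linear dynamical systems," arXiv:1812.01251, 2018.

[15] Y. Jedra and A. Proutiere, "Finite-time identification of stable linear systems: Optimality of the least-squares estimator," arXiv:2003.07937, 2020.

[16] C. R. Blyth, "On minimax statistical decision procedures and their admissibility," *Ann. Math. Statist.*, vol. 22, 1951.

[17] L. D. Brown and J. T. Hwang, "A unified admissibility proof," in *Statistical Decision Theory and Related Topics III*, vol. 1, Academic Press, 1982.

[18] L. D. Brown, "Admissible estimators, recurrent diffusions, and insoluble boundary value problems," *Ann. Math. Statist.*, vol. 42, 1971.

[19] M. L. Eaton, "A statistical diptych: Admissible inferences—recurrence of symmetric Markov chains," *Ann. Statist.*, vol. 20, 1992.

[20] T. W. Anderson, "On asymptotic distributions of estimates of parameters of stochastic difference equations," *Ann. Math. Statist.*, vol. 30, 1959.

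[21] J. Berger, "Improving on inadmissible estimators in continuous exponential families with applications to simultaneous estimation of gamma scale parameters," *Ann. Statist.*, vol. 8, 1980.

[22] D. F. Findley and C. Z. Wei, "AIC, overfitting principles, and the boundedness of moments of inverse matrices for vector autoregressions and related models," *J. Multivariate Anal.*, vol. 83, 2002.

[23] C. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Statist.*, vol. 9, 1981.
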